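\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Efficient Inference without a Model for the Regressors in Panels with Nonparametric Two-Way Fixed Effects}
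\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear panel regressions that contain an unknown function $g(\alpha_i,\gamma_t)$ of unobserved unit and time effects of given dimensions $d_\alpha$ and $d_\gamma$. The regressors need not have idiosyncratic variation or a smooth conditional mean, so staggered treatments, shift-share variables and time-invariant characteristics are covered. Under the injectivity and immersion conditions of Freeman and Kristensen (2026b), we give conditions that identify the slope and derive its efficiency bound. The information equals that for observed fixed effects, less an explicit term in the gradient information matrices of $g$. We construct a $\sqrt{NT}$-normal estimator that attains the bound and has no incidental parameter bias. We also determine the smoothness of $g$ that this requires, for every shape of the panel. When $N\asymp T$, the rate $\sqrt{NT}$ is attainable if the H\"older index exceeds $\max\{2,d_\alpha,d_\gamma\}$, and no estimator attains it uniformly if the index is smaller.
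\end{abstract}

\section{Introduction}

We develop an efficiency theory for the common parameter $\theta$ in
\begin{equation}
Y_{it}=\theta^\top X_{it}+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad i\le N,\ t\le T, \label{eq:model}
\end{equation}
where $g$ is unknown and $\alpha_i\in\R^{d_\alpha}$, $\gamma_t\in\R^{d_\gamma}$ are unobserved. We do not model the regressors, and we do not ask that they have variation specific to the cell $(i,t)$. Many regressors used in practice have none. A treatment indicator is a function of an adoption date and a calendar date, a shift-share variable is a product of exposures and shocks, and a characteristic of the unit does not change at all.

Existing methods for \eqref{eq:model} rely on such variation. \citet{FW} approximate $g$ by a factor model of growing rank and obtain rates of convergence. \citet{BM} obtain $\sqrt{NT}$-normality when $X_{it}$ is a smooth function of the fixed effects plus independent noise. \citet{FKa} obtain it by combining orthogonal moments with proxies from a growing-rank first step. \citet{FKb} justify these proxies: finitely many singular functions of $g$ recover the fixed effects when $\alpha\mapsto g(\alpha,\cdot)$ and $\gamma\mapsto g(\cdot,\gamma)$ are injective immersions. They also note that the first step absorbs any regressor of bounded rank, and they exclude such regressors.

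The closest results beyond this case are the following. \citet{CF} show how to retain two-way variation specific to the regressors, starting from a preliminary slope estimate. \citet{Z} obtains identification and rates of convergence for regressors with an exact two-way structure, by matching units. \citet{DHZ} obtain $\sqrt N$-inference on period-specific treatment effects, which they allow to be heterogeneous. For bilinear $g$ of known rank, \citet{Bai} and \citet{MW} obtain $\sqrt{NT}$-inference with low-rank regressors. We know of no counterpart of these last results for unknown $g$, and of no efficiency bound for \eqref{eq:model} with general regressors.

We show that the conditions of \citet{FKb} are enough to supply both. They confine the rows of $\{g(\alpha_i,\gamma_t)\}$ to a connected manifold of dimension $d_\alpha$. A regressor of rank one can move the rows off that manifold, although a sieve of growing rank cannot detect it.

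Section~\ref{sec:model} introduces the information matrix
\begin{equation}
J=\E[\tilde X\tilde X^\top]-\E[F_\alpha^\top M_\alpha^{-1}F_\alpha]-\E[F_\gamma^\top M_\gamma^{-1}F_\gamma],\qquad \tilde X=X-\E[X\mid\alpha,\gamma]. \label{eq:J}
\end{equation}
The first term is the information of \citet{Rob} for observed fixed effects. The other two are the cost of not observing them. Here $M_\alpha,M_\gamma$ are the gradient information matrices of \citet{FKb}, and $F_\alpha,F_\gamma$ are cross moments of $\tilde X$ with the gradients of $g$. Section~\ref{sec:first} gives identification conditions and a first-step estimator. Section~\ref{sec:second} builds a within transformation from noisy proxies whose expectation removes $g$ up to its full order of smoothness.

Section~\ref{sec:main} contains the main results. With
\begin{equation}
\rho=\max\bigl\{N^{-1/\max(2,d_\alpha)},\ T^{-1/\max(2,d_\gamma)}\bigr\} \label{eq:rho}
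\end{equation}
and $s$ the H\"older index of $g$, our estimator is $\sqrt{NT}$-normal and correctly centred whenever $\sqrt{NT}\rho^s$ vanishes at a polynomial rate (Theorem~\ref{thm:main}). Under homoskedasticity its asymptotic variance is $\sigma^2J^{-1}$, which is the efficiency bound for normal errors (Theorem~\ref{thm:bound}). If instead $\sqrt{NT}\rho^s$ diverges at a polynomial rate, no estimator is uniformly $\sqrt{NT}$-consistent (Theorem~\ref{thm:sharp}). The appendices contain the proofs.

\section{The model and its information matrix}\label{sec:model}

Write $n=NT$, $\ell=\lceil\log n\rceil$, $\Omega_\alpha=[0,1]^{d_\alpha}$, $\Omega_\gamma=[0,1]^{d_\gamma}$ and $\Gamma=\{g(\alpha_i,\gamma_t)\}$. For arrays indexed by units, periods or both, $\langle U,V\rangle$ is the average of the entrywise products and $\|U\|^2=\langle U,U\rangle$. The Euclidean norm is $|\cdot|$, and $\delta\cdot X$ is the matrix $\{\delta^\top X_{it}\}$. Limits are taken as $N,T\to\infty$. The data generating process may change with $(N,T)$, unless we call it \emph{fixed}. The dimensions $d_\alpha,d_\gamma\ge1$, the constants $s>1$ and $L$, and a compact set $\Theta\ni\theta$ are known and do not change.

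\subsection{Assumptions}

\begin{assumption}[Sampling]\label{as:samp}
The variables $\xi_i=(\alpha_i,a_i)$, $\zeta_t=(\gamma_t,b_t)$, $\omega_{it}$ and $\omega'_{it}$ take values in Polish spaces, are mutually independent, and are identically distributed within each family. The laws $\pi_\alpha,\pi_\gamma$ of $\alpha_i,\gamma_t$ are carried by $\Omega_\alpha,\Omega_\gamma$. For measurable functions $x$ and $e$,
\[
X_{it}=x(\xi_i,\zeta_t,\omega_{it}),\qquad |X_{it}|\le L,\qquad \varepsilon_{it}=e(\xi_i,\zeta_t,\omega_{it},\omega'_{it}).
\]
Conditionally on $\cF=\sigma(\{\xi_i,\zeta_t,\omega_{it}\})$, the error has $\E\varepsilon_{it}=0$, $\E\varepsilon_{it}^2\ge1/L$ and $\E\exp(\varepsilon_{it}^2/L^2)\le2$.
\end{assumption}

Only $(Y_{it},X_{it})$ is observed. The attributes $a_i$ and $b_t$ may have any dimension and any dependence on $\alpha_i$ and $\gamma_t$, respectively. Periods are labelled in random order, and the calendar date, where it matters, is part of $b_t$.

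Let $q=\lceil s\rceil-1$. We write $\|g\|_{C^s}\le L$ if $L$ bounds the derivatives of order at most $q$ and the $(s-q)$-H\"older constants of those of order $q$. Let $\mathcal C$ be the set of such $g$ that satisfy, for all arguments,
\[
\int\{g(\alpha,\gamma)-g(\alpha',\gamma)\}^2d\gamma\ge\frac{|\alpha-\alpha'|^2}{L^2},\qquad
\int\{g(\alpha,\gamma)-g(\alpha,\gamma')\}^2d\alpha\ge\frac{|\gamma-\gamma'|^2}{L^2}.
\]

\begin{assumption}[Uniform regime]\label{as:unif}
(i) $g\in\mathcal C$. (ii) Every cube in $\Omega_\alpha$ of side at least $\rho$ has $\pi_\alpha$-mass between $1/L$ and $L$ times its volume, and likewise for $\pi_\gamma$.
\end{assumption}

By compactness, a given $g\in C^s$ satisfies (i) for some $L$ exactly when both response maps are injective immersions. This is the uniform regime of \citet{FKb}. Part (ii) holds when the densities lie in $[1/L,L]$.

\subsection{The efficient score}

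We drop the indices of a generic cell and treat $D_\alpha g$ and $D_\gamma g$ as row vectors. Define
\[
M_\alpha=\E[D_\alpha g^\top D_\alpha g\mid\alpha],\quad F_\alpha=\E[D_\alpha g^\top\tilde X^\top\mid\xi],\quad H_\alpha f=D_\alpha g\,M_\alpha^{-1}\E[D_\alpha g^\top f\mid\xi],
\]
and define $M_\gamma,F_\gamma,H_\gamma$ symmetrically. Assumption~\ref{as:unif} bounds $M_\alpha^{-1}$ and $M_\gamma^{-1}$ for large $N,T$. Small changes in $g$ and in the fixed effects move the regression function in the directions
\begin{equation}
\phi(\alpha,\gamma)+D_\alpha g(\alpha,\gamma)\,u(\xi)+D_\gamma g(\alpha,\gamma)\,v(\zeta). \label{eq:tangent}
\end{equation}

\begin{lemma}\label{lem:score}
The residual of the componentwise $L^2$ projection of $X$ on the functions \eqref{eq:tangent} is $X^*=\tilde X-H_\alpha\tilde X-H_\gamma\tilde X$. It is bounded, and $\E[X^*X^{*\top}]$ is the matrix $J$ in \eqref{eq:J}.
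\end{lemma}

If $\tilde X$ is idiosyncratic, in the sense that $\E[\tilde X\mid\xi,\zeta]=0$, then $F_\alpha$ and $F_\gamma$ vanish. This agrees with the oracle variance found by \citet{FKa}. For a time-invariant regressor $X_{it}=a_i$, on the other hand,
\[
J=\E\bigl[\Var(a\mid\alpha)\,(1-\mu^\top M_\alpha^{-1}\mu)\bigr],\qquad \mu=\E[D_\alpha g^\top\mid\alpha].
\]
This is zero for $g=\alpha+\gamma$. For $g=\alpha\gamma$ with uniform $\gamma$, it is one quarter of the information with observed fixed effects.

\section{First-step identification and estimation}\label{sec:first}

Partition $\Omega_\alpha$ into closed cubes of side $1/\lceil\log N\rceil$. Call $\alpha'_1,\dots,\alpha'_N$ \emph{spread} if the fraction of them in each cube is at least $1/(2L)$ times its volume, and use the same term for periods. Let $\cM_{NT}$ be the compact set of matrices $\{g'(\alpha'_i,\gamma'_t)\}$ with $g'\in\mathcal C$ and both families spread. Unlike a rank restriction, this set fixes the dimension of the heterogeneity.

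\begin{assumption}[Identification]\label{as:id}
(i) For each $\epsilon>0$ there is $\eta>0$ such that, in any subpanel with dimensions $N',T'\to\infty$, with probability approaching one,
\[
\dist(\Gamma+\delta\cdot X,\cM_{N'T'})\ge\eta\quad\text{for all }\delta\in\Theta-\Theta\text{ with }|\delta|\ge\epsilon.
\]
(ii) $\liminf\lambda_{\min}(J)>0$.
\end{assumption}

These are the usual conditions of identifiable uniqueness and nonsingular information. The next result gives a topological criterion for the first. Let $\bar x(\xi,\zeta)=\E[X\mid\xi,\zeta]$. The \emph{unit profile} at $\delta$ is the random element $g(\alpha,\cdot)+\delta^\top\bar x(\xi,\cdot)$ of $L^2(\zeta)$. The \emph{period profile} is defined symmetrically.

\begin{proposition}\label{prop:id}
Let a fixed process satisfy Assumptions~\ref{as:samp} and~\ref{as:unif}. Then Assumption~\ref{as:id}(i) holds if, for each $\delta\ne0$, at least one of the following is true:
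\begin{enumerate}
\item[(a)] $\delta^\top(X-\bar x)\ne0$ with positive probability;
\item[(b)] the support of the unit profile is not homeomorphic to $\Omega_\alpha$;
\item[(c)] the support of the period profile is not homeomorphic to $\Omega_\gamma$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:id}
Let a fixed process satisfy Assumptions~\ref{as:samp} and~\ref{as:unif} with $X_{it}=x(a_i,\zeta_t)$. Let $\mathcal X\subset L^2(\zeta)$ be the closed span of the components of the differences $x(a,\cdot)-x(a',\cdot)$. Then Assumption~\ref{as:id} holds if:
\begin{enumerate}
\item[(i)] the law of $(\alpha,a)$ has the same null sets as the product of its marginals;
\item[(ii)] for no $\delta\ne0$ is $\delta^\top x(a,\cdot)$ almost surely constant in $a$;
\item[(iii)] the projection of $g(\alpha,\cdot)$ on $\mathcal X^\perp$ is an injective immersion in $\alpha$.
\end{enumerate}
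\end{corollary}

Condition (i) is overlap, and (ii) asks that the regressors differ across units. Condition (iii) is easy to interpret in the leading examples.
\begin{itemize}
\item \emph{Staggered adoption}, $X_{it}=1\{b_t\ge a_i\}$. Every element of $\mathcal X$ vanishes before the first adoption date. It is enough that the responses in those periods form an injective immersion.
\item \emph{Time-invariant regressors}, $X_{it}=a_i$. The response must remain an injective immersion after its mean over time is subtracted.
\item \emph{Shift-share regressors}, $X_{it}=a_i^\top b_t$ with bounded $b_t$ and $\E\Var(b\mid\gamma)$ nonsingular. Here $\mathcal X$ contains no nonzero function of $\gamma$, so (iii) follows from Assumption~\ref{as:unif}.
\end{itemize}
The dimensions matter here, just as the number of factors does for low-rank regressors in \citet{Bai}. If $a_i$ could be counted as a further fixed effect, its coefficient would not be identified.

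\begin{assumption}[Smoothness and panel shape]\label{as:rate}
For some $\kappa\in(0,1]$ and all large $N,T$, $\ \sqrt n\,\rho^s\le n^{-\kappa}$.
\end{assumption}

Since $\rho\ge n^{-1/4}$ and $\rho\ge n^{-1/(d_\alpha+d_\gamma)}$, this implies $s>2$ and $2s>d_\alpha+d_\gamma$.

\begin{proposition}\label{prop:pilot}
Let $(\hat\theta^{(0)},\hat\Gamma)$ minimise $\|Y-\theta'\cdot X-\Gamma'\|$ over $(\theta',\Gamma')\in\Theta\times\cM_{NT}$. Under Assumptions~\ref{as:samp}--\ref{as:rate}, $\hat\theta^{(0)}-\theta=O_P(\rho\ell)$.
\end{proposition}

This minimisation is not convex. It is used only for its rate, and the remaining steps take polynomial time.

\section{Second-step estimation}\label{sec:second}

This section maps an input $\tilde\theta$ to an update $\theta^+$. Set
\[
Z=Y-\tilde\theta\cdot X,\qquad h=\bigl(\rho\,n^{-1/(2s)}\bigr)^{1/2}.
\]
Under Assumption~\ref{as:rate}, both $\rho/h$ and $\sqrt n\,h^s$ vanish polynomially. Reserve disjoint groups of units $R_0,\dots,R_q$, each of size $\lfloor N/\ell\rfloor$, and of periods $C_0,\dots,C_q$, each of size $\lfloor T/\ell\rfloor$. The other units $\cI$ and periods $\cT$ form the \emph{main block}. We describe the unit side and write $d=d_\alpha$. The period side exchanges the roles of units and periods. An inverse that fails to exist may be defined arbitrarily.

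\subsection{Proxies, cells and tangent spaces}

For $i\notin R_0$ and $k=0,\dots,q$, let
\[
\hat\lambda^{(k)}_{ij}=\avg_{t\in C_k}Z_{it}Z_{jt}\quad(j\in R_0),\qquad \hat\lambda_i=(\hat\lambda^{(0)}_{ij})_{j\in R_0}.
\]
Each $\hat\lambda^{(k)}_{ij}$ estimates $K(\alpha_i,\alpha_j)$, where $K(\alpha,\alpha')=\int g(\alpha,\gamma)g(\alpha',\gamma)\,d\pi_\gamma$. Inner products of this kind go back to \citet{ZLZ}. In terms of the singular system of $g$, $K=\sum_r\sigma_r^2u_r\otimes u_r$, so all singular functions are used and no truncation order has to be chosen.

Take a maximal set of \emph{centres} in $\cI$ whose proxies $\hat\lambda_i$ are more than $h$ apart in $\|\cdot\|$. Assign each unit of $\cI$ to its nearest centre. For a resulting \emph{cell} $G$ with centre $o$, and for $j_1,\dots,j_d\in R_0$, put
\[
z^{(k)}_i=h^{-1}\bigl(\hat\lambda^{(k)}_{ij_l}-\hat\lambda^{(0)}_{oj_l}\bigr)_{l\le d}.
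\]
Choose $j_1,\dots,j_d$ to maximise $\det\sum_{i\in G}z_i^{(0)}z_i^{(0)\top}$. This gives local coordinates on the cell.

For each $t\in\cT$, regress $Z_{it}$ on a constant and $hz_i^{(0)}$, using the units $i\in R_1$ with $\|\hat\lambda_i-\hat\lambda_o\|\le h^{1/3}$. Stack the slopes in the $|\cT|\times d$ matrix $\hat D_G$, and let $\Pi_G$ project on its columns. This estimates the tangent space, much as the local principal components of \citet{Feng} do. Let $\cH_\alpha$ be the operator on main-block matrices that applies $\Pi_G$ to each row in cell $G$.

\subsection{An unbiased within transformation}

Removing local polynomials in $z^{(0)}_i$ would leave an errors-in-variables bias. To avoid it, let $\nu$ range over the nondecreasing sequences in $\{1,\dots,d\}$ of length $|\nu|\le q$, including the empty one. Define two matrices with rows $i\in G$ by
\[
S_{i\nu}=\prod_{k=1}^{|\nu|}z^{(0)}_{i,\nu_k},\qquad \hat Q_{i\nu}=\prod_{k=1}^{|\nu|}z^{(k)}_{i,\nu_k}.
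\]
The factors of $\hat Q_{i\nu}$ come from different groups of periods. For any $Q$ of the same size as $S$, let
\begin{equation}
\mathsf A(Q)=\frac{\det(S^\top Q)\,I-Q\adj(S^\top Q)\,S^\top}{\det(S^\top S)}. \label{eq:A}
\end{equation}
This is the residual maker for a regression on $Q$ with instruments $S$, multiplied by a ratio of determinants.

\begin{lemma}\label{lem:det}
$\mathsf A(Q)Q=0$, and $\mathsf A(S)$ is the least-squares residual maker of $S$. If the rows of $\hat Q$ are independent and integrable, and $S$ is nonrandom, then $\E\,\mathsf A(\hat Q)=\mathsf A(\E\hat Q)$.
\end{lemma}

Hence $\mathsf A(\hat Q)$ annihilates the unobserved matrix $\E\hat Q$ exactly in expectation, however few units the cell contains. Repeated measurements are a classical device in polynomial errors-in-variables models \citep{HNIP}. The use of determinant weights to make least squares unbiased is borrowed from volume sampling \citep{DWH}. For a known likelihood, \citet{BJW} remove incidental parameter bias to high order by other means.

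\subsection{The update}

Let $A$ be block diagonal with the blocks $\mathsf A(\hat Q)$ of the cells. Let $B$ and $\cH_\gamma$ be the period-side versions of $A$ and $\cH_\alpha$. On the main block, and for each regressor, form the instrument
\begin{equation}
W=A^\top\{(I-\cH_\alpha)X\}+\{(I-\cH_\gamma)X\}B-A^\top XB. \label{eq:W}
\end{equation}
With averages over the main block and $\hat\varepsilon=AZ$, set $\hat J=\avg W_{it}X_{it}^\top$ and
\[
\theta^+=\hat J^{-1}\avg W_{it}Y_{it},\qquad
\hat V=\frac{\hat J^{-1}\bigl(\avg W_{it}W_{it}^\top\hat\varepsilon_{it}^2\bigr)\hat J^{-\top}}{|\cI|\,|\cT|}.
\]
No outcome from the main block enters $W$.

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:samp}, \ref{as:unif} and~\ref{as:rate} hold, and let $\tilde\theta$ be nonrandom with $|\tilde\theta-\theta|\le\rho\ell^3$.
\begin{enumerate}
\item[(i)] $\avg W_{it}\Gamma_{it}=O_P\bigl(n^{-\kappa/(8s)}(|\tilde\theta-\theta|+n^{-1/2})\bigr)$.
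\item[(ii)] With probability approaching one, $\max|W_{it}|$ is bounded by a constant. Moreover
\[
\hat J=\avg W_{it}W_{it}^\top+o_P(1)=J+\avg(W_{it}-X^*_{it})(W_{it}-X^*_{it})^\top+o_P(1).
\]
\item[(iii)] $\|\hat\varepsilon-\varepsilon\|=o_P(1)$. For a fixed process, also $\|W-X^*\|=o_P(1)$.
\end{enumerate}
\end{proposition}

By (i), each update shrinks the contribution of the input error by a power of $n$. Fix an integer $j_0\ge8s/\kappa$. Set aside $j_0+1$ subpanels of size $\lfloor N/\ell\rfloor\times\lfloor T/\ell\rfloor$ that share no units or periods. Compute $\hat\theta^{(0)}$ on the first and update it on each of the others in turn. A last update, on the panel formed by all remaining units and periods, defines $\hat\theta$ and $\hat V$. Each panel uses the tuning parameters that belong to its own dimensions.

\section{Efficient inference}\label{sec:main}

\subsection{Main result}

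\begin{theorem}[Root-$NT$ inference]\label{thm:main}
Along every sequence of processes satisfying Assumptions~\ref{as:samp}--\ref{as:rate},
\[
\hat V^{-1/2}(\hat\theta-\theta)\to_d N(0,I),\qquad NT\,\hat V=O_P(1).
\]
If $\E[\varepsilon_{it}^2\mid\cF]=\sigma^2$, then $NT\,\hat V\preceq\sigma^2J^{-1}+o_P(1)$. For a fixed process, with or without homoskedasticity,
\[
\sqrt{NT}(\hat\theta-\theta)=J^{-1}\frac1{\sqrt{NT}}\sum_{i,t}X^*_{it}\varepsilon_{it}+o_P(1).
\]
\end{theorem}

Thus the coefficient of a time-invariant regressor is estimated at rate $\sqrt{NT}$ under the conditions of Corollary~\ref{cor:id} and Assumption~\ref{as:rate}.

\subsection{The efficiency bound}

Take a fixed process that satisfies Assumptions~\ref{as:samp} and~\ref{as:unif} with some $L'<L$ in place of $L$. Let $\theta$ be interior to $\Theta$, and let the errors be $N(0,\sigma^2)$ given $\cF$. Let $\mathcal E$ be the linear space of $e=(\delta,\phi,u,v)$, where $\phi$ is smooth and $u(\xi)$, $v(\zeta)$ are bounded and vanish when $\alpha$, respectively $\gamma$, is near the boundary. The local alternative $P_{n,e}$ keeps the regressors and uses
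\[
\theta_{n,e}=\theta+\frac\delta{\sqrt n},\qquad g-\frac\phi{\sqrt n},\qquad \alpha_i-\frac{u(\xi_i)}{\sqrt n},\qquad\gamma_t-\frac{v(\zeta_t)}{\sqrt n}.
\]

\begin{theorem}[Efficiency]\label{thm:bound}
Each $P_{n,e}$ satisfies Assumptions~\ref{as:samp} and~\ref{as:unif} for large $N,T$. Let $\check\theta$ be any estimator.
\begin{enumerate}
\item[(i)] If $J$ is nonsingular, then for every loss $w\ge0$ with closed, convex and symmetric sublevel sets,
\[
\sup_{E\subset\mathcal E\ \mathrm{finite}}\liminf\max_{e\in E}\E_{n,e}\,w\bigl(\sqrt n(\check\theta-\theta_{n,e})\bigr)\ge\E\,w\bigl(N(0,\sigma^2J^{-1})\bigr).
\]
Under Assumptions~\ref{as:id} and~\ref{as:rate}, $\sqrt n(\hat\theta-\theta_{n,e})\to_dN(0,\sigma^2J^{-1})$ under every $P_{n,e}$.
\item[(ii)] If $J$ is singular, then for every $M$,
\[
\sup_{e\in\mathcal E}\liminf\max_{e'\in\{0,e\}}P_{n,e'}\bigl(\sqrt n|\check\theta-\theta_{n,e'}|\ge M\bigr)\ge\tfrac12.
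\]
\end{enumerate}
\end{theorem}

In particular, a regular estimator can match the variance for observed fixed effects only if $F_\alpha=0$ and $F_\gamma=0$. Part (ii) shows that Assumption~\ref{as:id}(ii) cannot be dropped.

\subsection{Sharpness of the smoothness condition}

\begin{theorem}[Necessity]\label{thm:sharp}
Let $s>1$, $\Theta=[-1,1]$, and let $L$ be large enough. Suppose that $\sqrt n\,\rho^s\ge n^{\kappa}$ for some $\kappa>0$. There is a sequence $M_n\to\infty$ such that, for every estimator $\check\theta$, some sequence of processes satisfying Assumptions~\ref{as:samp}--\ref{as:id} has
\[
\liminf P\bigl(\sqrt{NT}\,|\check\theta-\theta|\ge M_n\bigr)\ge\tfrac12.
\]
These processes have uniform fixed effects, standard normal errors, a binary regressor whose conditional probabilities lie in $[1/4,3/4]$, and $J\to3/4$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:sharp} leave open only the case $\sqrt n\rho^s=n^{o(1)}$. For $N\asymp T$ the threshold is $s=\max\{2,d_\alpha,d_\gamma\}$. For $d_\alpha,d_\gamma\le2$ and $N\asymp T^a$ with $a\ge1$, it is $s=1+a$. The terms $N^{-1/d_\alpha}$ and $T^{-1/d_\gamma}$ in \eqref{eq:rho} are the spacings between fixed effects. The terms $T^{-1/2}$ and $N^{-1/2}$ are the precisions with which they can be learned. The threshold concerns unrestricted regressors. With a smooth regressor equation and idiosyncratic residuals, as in \citet{BM}, less smoothness of $g$ can suffice.

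\section{Conclusion}

Injectivity and immersion do more than provide proxies. They make regressors without idiosyncratic variation usable, and they determine the information about the slope through \eqref{eq:J}. That information is attainable as soon as $g$ is smooth enough for uniform $\sqrt{NT}$-consistency to be possible, apart from the boundary case. Our results are asymptotic, take the dimensions and the smoothness as known, and assume conditionally independent errors. Serial dependence, nonlinear objective functions and the almost-everywhere regime of \citet{FKb} remain open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:first}}\label{app:first}

Throughout, $c,C$ are positive constants that do not depend on $(N,T)$, and ``w.p.a.1'' means with probability approaching one. For an integer $1/r$, the \emph{$r$-grid} partitions $\Omega_\alpha$ into cubes of side $r$. The matrix $P_\alpha^r$ averages over the units whose $\alpha_i$ share a cube, and $P^r_\gamma$ does the same for periods.

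We use the following observation repeatedly. If $f$ belongs to an equicontinuous family and $\sup|f|\ge c$, then $|f|\ge c/2$ on a cube of fixed side. Hence $\int f^2d\varpi$ is bounded below for any measure $\varpi$ that gives such cubes mass bounded below. Apply this to $\{g(\alpha,\cdot)-g(\alpha',\cdot)\}/|\alpha-\alpha'|$. For all $g\in\mathcal C$ and large $N,T$ it gives
\begin{equation}
c|\alpha-\alpha'|^2\le\int\{g(\alpha,\cdot)-g(\alpha',\cdot)\}^2d\varpi\le C|\alpha-\alpha'|^2,\qquad\int D_\alpha g^\top D_\alpha g\,d\varpi\succeq cI. \label{eq:bilip}
\end{equation}
Here $\varpi$ may be $\pi_\gamma$, the empirical measure of a spread family, or w.p.a.1 that of a growing group of periods.

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $X=m+m_\alpha+m_\gamma+X^\circ$, where
\[
m=\E[X\mid\alpha,\gamma],\qquad m_\alpha=\E[X\mid\xi,\gamma]-m,\qquad m_\gamma=\E[X\mid\alpha,\zeta]-m.
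\]
Since $\xi$ and $\zeta$ are independent, $m_\gamma$ and $X^\circ$ have mean zero given $(\xi,\gamma)$, while $m_\alpha$ and $X^\circ$ have mean zero given $(\alpha,\zeta)$. The operator $H_\alpha$ is the orthogonal projection on the functions $D_\alpha g\,u(\xi)$. The function $H_\alpha\tilde X=H_\alpha m_\alpha$ depends only on $(\xi,\gamma)$ and has mean zero given $(\alpha,\zeta)$. The same holds with the sides exchanged. Therefore
\[
X^*=X^\circ+(I-H_\alpha)m_\alpha+(I-H_\gamma)m_\gamma
\]
is a sum of three orthogonal terms, each orthogonal to \eqref{eq:tangent}, and $X-X^*$ has the form \eqref{eq:tangent}. Pythagoras' theorem gives \eqref{eq:J}, and \eqref{eq:bilip} gives boundedness.
\end{proof}

For later use put $X^\alpha=X^\circ+(I-H_\alpha)m_\alpha$ and $J_\alpha=\E[X^\alpha X^{\alpha\top}]=\E[X^\alpha X^\top]$, with $J_\gamma$ symmetric. The same decomposition shows that
\begin{equation}
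\E[X^\alpha\mid\alpha,\zeta]=0,\qquad\E[D_\alpha g^\top X^{\alpha\top}\mid\xi]=0,\qquad J_\alpha\preceq J\preceq J_\alpha+J_\gamma. \label{eq:Ja}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
The distance in Assumption~\ref{as:id}(i) is Lipschitz in $\delta$, so by compactness it suffices to find $\eta$ for one $\delta\ne0$. Write $N,T$ for the dimensions of the subpanel. Let $y_i$ be the profile of unit $i$ and $v_i=\E[\{\delta^\top(X-\bar x)\}^2\mid\xi_i]$. For $i\ne j$ and given $\xi_i,\xi_j$, the squared distance between rows $i$ and $j$ of $\Gamma+\delta\cdot X$ has mean $\|y_i-y_j\|_{L^2}^2+v_i+v_j$ and variance $O(1/T)$. So there are events of probability tending to one on which these squared distances equal their means up to a nonrandom $o(1)$, on average over pairs. We may choose them so that the empirical law of $(y_i,v_i)$ also converges weakly along them, and so that the same holds for periods.

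If no $\eta$ works, there is a sequence of realisations in these events, and of matrices $\{g'(\alpha_i',\gamma_t')\}\in\cM_{NT}$, along which the distance tends to zero. The empirical laws of $(y_i,v_i,\alpha'_i)$ are tight. Let $\varpi$ be a limit point. By \eqref{eq:bilip},
\[
c|\alpha'-\bar\alpha'|^2\le\|y-\bar y\|^2_{L^2}+v+\bar v\le C|\alpha'-\bar\alpha'|^2
\]
holds $\varpi\otimes\varpi$-almost everywhere, and hence for every two points in the support of $\varpi$. Taking the two points equal gives $v=0$, so (a) fails. The support is then the closed graph of a bi-Lipschitz map $\alpha'\mapsto y$. Its domain is dense because the $\alpha_i'$ are spread, and so it is all of $\Omega_\alpha$. Its compact image is the support of the unit profile. Thus (b) fails, and (c) fails by symmetry, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
Fix $\delta\ne0$ and let $\Sigma$ be the support of $\delta^\top x(a,\cdot)$. It has at least two points by (ii). By (i), the support of the unit profile is the image of $\Omega_\alpha\times\Sigma$ under $(\alpha,f)\mapsto g(\alpha,\cdot)+f$. This map is injective by (iii). Suppose that its image is homeomorphic to $\Omega_\alpha$. Then $\Sigma$ is compact and the map is a homeomorphism. So $\Sigma$ is path connected and contains an arc, and a cube of dimension $d_\alpha+1$ embeds in $\Omega_\alpha$. This contradicts invariance of domain, so Proposition~\ref{prop:id}(b) holds.

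If $\delta^\top J\delta=0$, then $\delta^\top X^\alpha=0$ by \eqref{eq:Ja}. Since $X^\alpha=(I-H_\alpha)(X-\E[X\mid\alpha,\zeta])$, condition (i) implies that $\delta^\top\{x(a,\cdot)-x(a',\cdot)\}$ lies in the span of $D_\alpha g(\alpha,\cdot)$ for almost all $\alpha,a,a'$. By (iii) that span meets $\mathcal X$ only at zero, which contradicts (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $\delta=\theta-\hat\theta^{(0)}$ and $E=\hat\Gamma-\Gamma-\delta\cdot X$. The entries of $E$ are bounded. A single subscript denotes a row.

\emph{Step 1: the fit.} W.p.a.1, $\Gamma\in\cM_{NT}$. Put $D=d_\alpha+d_\gamma<2s$. By the entropy bound for H\"older balls \citep[Theorem~2.7.1]{VW}, the class of fitted matrices has metric entropy at most $C\{u^{-D/s}+(N+T)\log(C/u)\}$ at radius $u$. For least squares with independent uniformly sub-Gaussian errors, \citet[Theorem~9.1]{vdG} gives the rate $x_n$ whenever $\sqrt n\,x_n^2\ge C\Psi(x_n)$. Here $\Psi(x)$ bounds the integral of the root entropy over $(0,x)$, and $\Psi(x)/x^2$ is nonincreasing. Applying this given $\cF$,
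\[
\|E\|=O_P\bigl(n^{-s/(2s+D)}+\sqrt{(N+T)\ell/n}\bigr)=O_P(\rho\ell^{1/2}).
\]
Assumption~\ref{as:id}(i) now gives $\delta=o_P(1)$.

\emph{Step 2: tangent spaces.} Write $\hat\Gamma_{it}=\hat g(\hat\alpha_i,\hat\gamma_t)$. Let $\hat\Pi_i$ and $\Pi_i$ project on the columns of $(D_\alpha\hat g(\hat\alpha_i,\hat\gamma_t))_t$ and $(D_\alpha g(\alpha_i,\gamma_t))_t$. Taylor's theorem and \eqref{eq:bilip} give
\begin{equation}
\|(I-\hat\Pi_i)(\hat\Gamma_j-\hat\Gamma_i)\|\le C|\hat\alpha_j-\hat\alpha_i|^2\le C\|\hat\Gamma_j-\hat\Gamma_i\|^2. \label{eq:flat}
\end{equation}
Fix a small $\beta>0$ and call unit $j$ good if $\|E_j\|\le\beta^2$. The fraction of good units tends to one in probability. So w.p.a.1, $|\delta|\le\beta^2$ and every ball of radius $\beta^2$ centred in $\Omega_\alpha$ contains a good unit. For a good $i$ and a coordinate $l$, choose a good $j$ with $\alpha_j=\alpha_i\pm\beta e_l+O(\beta^2)$. Then $\hat\Gamma_j-\hat\Gamma_i=\pm\beta\,\partial_{\alpha_l}g(\alpha_i,\cdot)+O(\beta^2)$ in $\|\cdot\|$. By \eqref{eq:flat} and \eqref{eq:bilip}, $\|(I-\hat\Pi_i)\Pi_i\|_{\rm op}\le C\beta$. The rank of $\hat\Pi_i$ is at most that of $\Pi_i$, so $\|\hat\Pi_i-\Pi_i\|_{\rm op}\le C\beta$. As $\beta$ is arbitrary, $\avg_i\|\hat\Pi_i-\Pi_i\|_{\rm op}=o_P(1)$.

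\emph{Step 3: the rate.} Take $r\asymp\rho\ell$. For $i,j$ in one cube of the $r$-grid,
\[
\hat\Gamma_j-\hat\Gamma_i=(\delta\cdot X)_j-(\delta\cdot X)_i+O(r+\|E_i\|+\|E_j\|).
\]
Insert this in \eqref{eq:flat} and average over $j$ in the cube. With $U=(I-P^r_\alpha)(\delta\cdot X)$, Step 2 then yields
\[
\avg_i\|(I-\Pi_i)U_i\|\le o_P(|\delta|)+C(r+\|E\|).
\]
By \eqref{eq:Ja} and conditional independence, $\E\|P_\alpha^rX^\alpha\|^2\le Cr^{-d_\alpha}/N\to0$ and $\avg_i\|\Pi_iX^\alpha_i\|^2=O_P(1/T)$. Hence
\[
\avg_i\bigl\langle(I-\Pi_i)U_i,(\delta\cdot X^\alpha)_i\bigr\rangle=\delta^\top\{J_\alpha+o_P(1)\}\delta.
\]
The last two displays give $\delta^\top J_\alpha\delta\le o_P(|\delta|^2)+O_P(r|\delta|)$. The same holds for $J_\gamma$. Since $J_\alpha+J_\gamma\succeq J\succeq cI$, we conclude that $\delta=O_P(r)$.
\end{proof}

\section{Proofs for Section~\ref{sec:second}}\label{app:second}

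\begin{proof}[Proof of Lemma~\ref{lem:det}]
The first two claims follow from \eqref{eq:A}. For vectors $w,y$, the formula for a bordered determinant gives
\begin{equation}
w^\top\mathsf A(Q)y=\det\bigl([S,w]^\top[Q,y]\bigr)/\det(S^\top S). \label{eq:border}
\end{equation}
By the Cauchy--Binet formula the right side is affine in each row of $Q$. Taking expectations one row at a time proves the last claim.
\end{proof}

In the rest of this appendix the hypotheses of Proposition~\ref{prop:step} hold. Put $\delta=\theta-\tilde\theta$, take $r\asymp\rho\ell^3$, and let
\[
\tau=h^{1/3}+r/h+\ell(\rho/h)^{1/2}.
\]
Since $h\le n^{-1/(2s)}$ and $\rho/h\le n^{-\kappa/(2s)}$, we have $\ell\tau=O(n^{-\kappa/(8s)})$. Also $h^s\le n^{-1/2-\kappa/2}$. Unless a norm is indicated, an $O(\cdot)$ bound on a matrix is entrywise, and all bounds are uniform over cells.

Let $\cS$ be generated by $\cF$ and all errors outside $\cI\times(C_1\cup\dots\cup C_q)$. The cells, their coordinates $j_1,\dots,j_d$, and $S$, $\cH_\alpha$ and $B$ are $\cS$-measurable. For $j\in R_0$ and $k\ge1$, put $K^{(k)}_j(\alpha)=\avg_{t\in C_k}g(\alpha,\gamma_t)Z_{jt}$. The following $\cS$-measurable statements hold w.p.a.1.
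\begin{enumerate}
\item[(E1)] Each cube of the $r$-grid holds a fraction between $cr^d$ and $Cr^d$ of each of $\cI,R_0,\dots,R_q$. The analogue holds for periods.
\item[(E2)] $\hat\lambda^{(0)}_{ij}=K(\alpha_i,\alpha_j)+O(r)$ for all $i\notin R_0$ and $j\in R_0$.
\item[(E3)] For all $j\in R_0$ and $k\ge1$, $\avg_{t\in C_k}Z_{jt}^2\le C$, so that $\|K_j^{(k)}\|_{C^s}\le C$. At every $\alpha_i$ with $i\in\cI$, the value and gradient of $K^{(k)}_j$ are within $Cr$ of those of $K(\cdot,\alpha_j)$.
\end{enumerate}
Statement (E1) follows from Chernoff's bound, because the expected counts are at least $c\ell^2$. Given the $\xi_i$, the averages in (E2) and (E3) have independent sub-exponential terms. Bernstein's inequality bounds all their deviations by $C\ell/\sqrt T\le Cr$, and $\delta$ shifts their means by $O(|\delta|)=O(r)$.

\subsection{Geometry of the cells}

For a cell $G$ with centre $o$ and $m$ units, let $\Lambda$ be the Jacobian of $(K(\cdot,\alpha_{j_l}))_{l\le d}$ at $\alpha_o$. Let $D_G=(D_\alpha g(\alpha_o,\gamma_t))_{t\in\cT}$.

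\begin{lemma}\label{lem:geom}
On an $\cS$-measurable event of probability tending to one:
\begin{enumerate}
\item[(i)] $\{i\in\cI:|\alpha_i-\alpha_o|\le ch\}\subset G\subset\{i:|\alpha_i-\alpha_o|\le Ch\}$, and there are $O(h^{-d})$ cells.
\item[(ii)] $\Lambda$ and $\Lambda^{-1}$ are bounded, $z_i^{(0)}=\Lambda(\alpha_i-\alpha_o)/h+O(\tau)$ on $G$, and $S^\top S/m\succeq cI$.
\item[(iii)] The cubes of the $r$-grid that contain units of two different cells hold a fraction $O(r/h)$ of $\cI$.
\item[(iv)] $\hat D_G=D_G\Lambda^{-1}+O(\tau)$, $\ \Pi_G=O(1/T)$, and $(I-\Pi_G)D_G=O(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda(\alpha)=(K(\alpha,\alpha_j))_{j\in R_0}$, so that $\hat\lambda_i=\lambda(\alpha_i)+O(r)$. For $\alpha\ne\alpha'$ put $f=\{K(\alpha,\cdot)-K(\alpha',\cdot)\}/|\alpha-\alpha'|$. By \eqref{eq:bilip}, $f(\alpha)-f(\alpha')\ge c|\alpha-\alpha'|$, so some partial derivative of $f$ is at least $c$ in absolute value at some point. The first and second derivatives of $f$ are uniformly bounded, so $\sup|f|\ge c$. The observation that opens Appendix~\ref{app:first}, together with (E1), gives
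\begin{equation}
c|\alpha-\alpha'|\le\|\lambda(\alpha)-\lambda(\alpha')\|\le C|\alpha-\alpha'|,\qquad D\lambda^\top D\lambda/|R_0|\succeq cI. \label{eq:lam}
\end{equation}

(i) Every unit of $G$ has its proxy within $h$ of $\hat\lambda_o$. Every unit of $\cI$ with its proxy within $h/2$ of $\hat\lambda_o$ belongs to $G$. Now use \eqref{eq:lam} and $r=o(h)$. These also show that the fixed effects of the centres are $ch$ apart.

(ii) For every choice of $j_1,\dots,j_d$, the expansion of $z^{(0)}_i$ holds with error $O(h+r/h)$. By (i) and (E1), the points $u_i=(\alpha_i-\alpha_o)/h$, $i\in G$, are bounded. Moreover there is a cube of side $c$ in which every subcube of fixed side holds a fraction of them bounded below. A polynomial of degree at most $q$ with unit coefficient vector has supremum at least $c$ on this cube, by equivalence of norms. So its mean square over the $u_i$ is at least $c$. In particular, the criterion that selects $j_1,\dots,j_d$, divided by $m^d$, is $(\det\Lambda)^2\det(\avg u_iu_i^\top)+o(1)$, with the second determinant in $[c,C]$. By \eqref{eq:lam} and Cauchy--Binet, some choice has $|\det\Lambda|\ge c$. Hence so does the maximiser, and $\Lambda^{-1}$ is bounded. The bound for polynomials now gives $S^\top S/m\succeq cI$.

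(iii) Suppose that a grid cube contains units of the cells with centres $o\ne o'$. Then $|\alpha_o-\alpha_{o'}|\asymp h$. The function
\[
F(\alpha)=\|\lambda(\alpha)-\lambda(\alpha_o)\|^2-\|\lambda(\alpha)-\lambda(\alpha_{o'})\|^2
\]
is at most $Crh$ at one of these units and at least $-Crh$ at the other. Its gradient is $O(h)$, so $|F|\le Crh$ on the cube. Let $e$ be the unit vector from $\alpha_o$ towards $\alpha_{o'}$. Within distance $Ch$ of $\alpha_o$,
\[
\partial_eF=2\langle D\lambda(\alpha)e,\lambda(\alpha_{o'})-\lambda(\alpha_o)\rangle=2|\alpha_{o'}-\alpha_o|\,\|D\lambda(\alpha)e\|^2+O(h^2)\ge ch.
\]
So the cubes shared by $o$ and $o'$ have total volume $O(rh^{d-1})$. There are $O(h^{-d})$ such pairs of centres, and (E1) converts volume into a fraction of the units.

(iv) Let $\beta=h^{1/3}$. As in (i) and (ii), the regression uses at least $cN\beta^d/\ell$ units, all within $C\beta$ of $\alpha_o$. The Gram matrix of $(1,hz_i^{(0)}/\beta)$ is bounded below, and
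\[
Z_{it}=g(\alpha_o,\gamma_t)+D_\alpha g(\alpha_o,\gamma_t)\Lambda^{-1}hz^{(0)}_i+O(\beta^2+r)+\varepsilon_{it}.
\]
Given $\cF$, the errors in $R_1\times\cT$ are independent of the regressors and of the selection of units. By the sub-Gaussian tail bound, w.p.a.1 all slope errors are $O(\beta+r/\beta+\ell(N\beta^{d+2})^{-1/2})$. This is $O(\tau)$, since $N\beta^{d+2}\ge Nh^d\ge h/\rho$. The other two claims follow because $D_G$ is bounded and $D_G^\top D_G/|\cT|\succeq cI$.
\end{proof}

\subsection{The bias}

Let $P_\alpha$ be block diagonal, with blocks that project on the columns of $S$. Let $P_\gamma$ be its period-side version. By Lemma~\ref{lem:geom}(ii), a block of size $m$ has entries $O(1/m)$.

\begin{lemma}\label{lem:bias}
W.p.a.1, the absolute row and column sums of $A-(I-P_\alpha)$ are $O(\tau)$. Let $V$ be an $\cS$-measurable main-block matrix such that, w.p.a.1, $V=O(1)$ and $V_GD_G/|\cT|=O(\tau)$ for every cell, where $V_G$ holds the rows in $G$. Then
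\[
\langle V,A\Gamma\rangle=O_P\bigl(h^s+\tau|\delta|+\tau\sqrt{\ell/n}\bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\cS$, and work on the event on which (E1)--(E3), Lemma~\ref{lem:geom} and the bounds on $V$ hold. For a cell $G$ define
\[
\mu^{(k)}_l=K^{(k)}_{j_l}-\hat\lambda^{(0)}_{oj_l},\qquad\varphi_\nu=\prod_{k=1}^{|\nu|}\mu^{(k)}_{\nu_k},\qquad Q_{i\nu}=h^{-|\nu|}\varphi_\nu(\alpha_i).
\]
These functions have bounded $C^s$ norms, $\mu^{(k)}(\alpha_o)=O(r)$, and $D\mu^{(k)}(\alpha_o)=\Lambda+O(r)$.

\emph{Step 1: the noise.} For $k\ge1$,
\[
hz^{(k)}_{il}=\mu^{(k)}_l(\alpha_i)+\avg_{t\in C_k}\delta^\top X_{it}Z_{j_lt}+\avg_{t\in C_k}\varepsilon_{it}Z_{j_lt}.
\]
The middle term is $\cS$-measurable and $O(|\delta|)$. The last terms are centred, sub-Gaussian with scale $C\sqrt{\ell/T}$, and independent over $(i,k)$. So the rows of $\hat Q$ are independent, both within and across cells, and
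\[
\bar Q:=\E[\hat Q\mid\cS]=Q+O(|\delta|/h).
\]
For each fixed $p$, the entries of $\hat Q-\bar Q$ have $L^p$ norm $O(\upsilon)$, where $\upsilon=h^{-1}\sqrt{\ell/T}=o(1)$. Also $Q$ and $\bar Q$ equal $S+O(\tau)$, and w.p.a.1 so does $\hat Q$ in all cells. Inserting this in \eqref{eq:A} proves the first claim.

Let $w,y$ be $\cS$-measurable with entries bounded by one. By \eqref{eq:border}, $w^\top\mathsf A(\hat Q)y/m$ is a polynomial of fixed degree, with bounded coefficients, in the entries of $[S,w]^\top(\hat Q-\bar Q)/m$. By the Marcinkiewicz--Zygmund inequality these entries have $L^p$ norm $O(\upsilon/\sqrt m)$. Hence
\begin{equation}
\Var\bigl(w^\top\mathsf A(\hat Q)y\mid\cS\bigr)\le Cm\upsilon^2. \label{eq:var}
\end{equation}

\emph{Step 2: approximation.} Consider the square matrix of Taylor coefficients of the $\varphi_\nu$ at $\alpha_o$, up to order $q$. If $\mu^{(k)}(\alpha_o)=0$ and $D\mu^{(k)}(\alpha_o)=\Lambda$ held exactly, this matrix would be block triangular by degree. Its diagonal blocks would be the actions of $\Lambda$ on homogeneous polynomials, so its inverse would be bounded. The actual matrix differs from such a matrix by $O(r)$ and also has a bounded inverse. Matching Taylor coefficients gives vectors $c_\nu\in\R^{\cT}$ with bounded entries such that
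\[
\Gamma_{it}=\sum_\nu h^{|\nu|}Q_{i\nu}c_{\nu t}+O(h^s),\qquad i\in G.
\]
Comparing gradients at $\alpha_o$ shows that $(c_\nu)_{|\nu|=1}=D_G\Lambda^{-1}+O(r)$.

\emph{Step 3: mean and variance.} The constant column of $Q$ is also a column of $\hat Q$ and is annihilated. With $w_\nu=h^{|\nu|}V_Gc_\nu/|\cT|$, it follows that
\[
\langle V,A\Gamma\rangle=\frac1{|\cI|}\sum_G\sum_{|\nu|\ge1}w_\nu^\top\mathsf A(\hat Q)Q_{\cdot\nu}+O_P(h^s).
\]
We have $w_\nu=O(h\tau)$. For $|\nu|=1$ this is the hypothesis on $V$, and for $|\nu|\ge2$ it follows from $h\le\tau$. By Lemma~\ref{lem:det}, each summand has conditional mean
\[
w_\nu^\top\mathsf A(\bar Q)Q_{\cdot\nu}=w_\nu^\top\mathsf A(\bar Q)(Q-\bar Q)_{\cdot\nu}=O(m\tau|\delta|).
\]
By \eqref{eq:var}, its conditional variance is $O(m\tau^2\ell/T)$. The cells are conditionally independent. So the normalised sum has mean $O(\tau|\delta|)$ and variance $O(\tau^2\ell/n)$.
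\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
We write the argument for one regressor. Cross products of regressors are treated in the same way.

(i) By \eqref{eq:W},
\[
\langle W,\Gamma\rangle=\langle(I-\cH_\alpha)X,A\Gamma\rangle-\langle XB,A\Gamma\rangle+\langle(I-\cH_\gamma)X,\Gamma B^\top\rangle.
\]
The matrix $(I-\cH_\alpha)X$ satisfies the hypotheses of Lemma~\ref{lem:bias} by Lemma~\ref{lem:geom}(iv). So does $XB$. Indeed, $B$ is $\cS$-measurable, has bounded absolute row and column sums, and annihilates vectors that are constant on period cells. Since $D_G$ varies by $O(h)$ within a period cell, $BD_G=O(h)$. The third term is the period-side version of the first. The bounds on $\ell\tau$ and $h^s$ now give (i).

(ii) Boundedness of $W$ follows from the bounds on $A$, $B$ and $\Pi_G$. Define the self-adjoint operator $\cL=I-\mathcal P-\mathcal U_\alpha-\mathcal U_\gamma$, where
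\[
\mathcal PU=P_\alpha UP_\gamma,\qquad\mathcal U_\alpha U=\cH_\alpha\{(I-P_\alpha)U\},\qquad\mathcal U_\gamma U=\cH_\gamma\{U(I-P_\gamma)\}.
\]
Equivalently,
\begin{equation}
\cL U=(I-\cH_\alpha)\{(I-P_\alpha)U\}+(I-\cH_\gamma)\{U(I-P_\gamma)\}-(I-P_\alpha)U(I-P_\gamma). \label{eq:L}
\end{equation}
Within a cell, $P_\alpha$ multiplies on the left and $\cH_\alpha$ on the right, so they commute. By Lemma~\ref{lem:bias}, $\|W-\cL X\|=o_P(1)$. The operators $\mathcal P,\mathcal U_\alpha,\mathcal U_\gamma$ are orthogonal projections, and $\mathcal P\mathcal U_\alpha=\mathcal P\mathcal U_\gamma=0$. The columns of $\hat D_G$ vary by $O(\tau)$ within period cells, so $\|(\cH_\alpha U)(I-P_\gamma)\|\le C\tau\|U\|$. Hence $\mathcal U_\gamma\mathcal U_\alpha$ and $\cL^2-\cL$ have operator norm $O(\tau)$. This proves $\hat J=\langle W,W\rangle+o_P(1)$.

We next show that
\begin{equation}
\|\cL X^*-X^*\|=o_P(1). \label{eq:fix}
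\end{equation}
Given $\xi_i$, the average $\avg_{t\in\cT}D_\alpha g(\alpha_i,\gamma_t)X^*_{it}$ has mean zero and variance $O(1/T)$. By Lemma~\ref{lem:geom}(i) and (iv), $\|\cH_\alpha X^*\|=o_P(1)$. So $\mathcal U_\alpha X^*$ is negligible, and $\mathcal U_\gamma X^*$ is negligible by symmetry.

The matrix $U=\mathcal PX^*$ has bounded entries. On each cell, each of its columns is a polynomial in $z_i^{(0)}$ with bounded coefficients. By Lemma~\ref{lem:geom}(ii) and (iii), and their period-side versions, $\|U-P^r_\alpha UP^r_\gamma\|=o_P(1)$. Thus
\[
\|U\|^2=\langle U,X^*\rangle\le C\|P_\alpha^rX^*P^r_\gamma\|+o_P(1).
\]
Given all $\alpha_i$ and $\gamma_t$, the entries of $X^*$ are centred, and two entries are independent unless they share a row or a column. Therefore
\[
\E\|P_\alpha^rX^*P^r_\gamma\|^2\le C(r^{-d_\alpha}/N+r^{-d_\gamma}/T)\to0,
\]
which proves \eqref{eq:fix}. It follows that $\langle W,X^*\rangle=\langle X,X^*\rangle+o_P(1)=J+o_P(1)$. Also $\langle X^*,X^*\rangle=J+o_P(1)$. Expanding $\|W-X^*\|^2$ completes (ii).

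(iii) Since $A$ annihilates constants on cells, $\|A\Gamma\|=O_P(h)$. Given $\cF$, the projection $P_\alpha$ is independent of the main-block errors, and its rank is $O(h^{-d})=o(N)$. So $\|P_\alpha\varepsilon\|=o_P(1)$, and $\|AZ-\varepsilon\|=o_P(1)$.

Now let the process be fixed. By \eqref{eq:fix} it remains to show that $\|\cL(X-X^*)\|=o_P(1)$. We have $X-X^*=\E[X\mid\alpha,\gamma]+D_\alpha g\,u(\xi)+D_\gamma g\,v(\zeta)$ with bounded $u,v$. If $U$ holds the values of a continuous function of $(\alpha,\gamma)$, then $(I-P_\alpha)U$ and $U(I-P_\gamma)$ are negligible, and so is $\cL U$ by \eqref{eq:L}. Continuous functions are dense in $L^2(\pi_\alpha\otimes\pi_\gamma)$ and $\cL$ is bounded, so this extends to $\E[X\mid\alpha,\gamma]$. If $U$ holds the values of $D_\alpha g\,u(\xi)$, then $(I-\cH_\alpha)U$ and $U(I-P_\gamma)$ are $O(\tau)$, and \eqref{eq:L} applies again. The last term is symmetric.
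\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In one update,
\begin{equation}
\theta^+-\theta=\hat J^{-1}\bigl(\avg W_{it}\varepsilon_{it}+\avg W_{it}\Gamma_{it}\bigr). \label{eq:exp}
\end{equation}
By Proposition~\ref{prop:step}(ii) and Assumption~\ref{as:id}(ii), $\hat J^{-1}$ is bounded w.p.a.1. Condition on $\cF$ and the errors outside the main block. Then $W$ and $\hat J$ are nonrandom, and the main-block errors are independent and centred. So the first average is $O_P(n^{-1/2})$.

The subpanels are independent. Each satisfies Assumptions~\ref{as:samp}--\ref{as:rate}, with $\kappa/2$ in place of $\kappa$, and its own value of \eqref{eq:rho} lies between $\rho$ and $C\rho\ell^{1/2}$. Proposition~\ref{prop:step} holds along every sequence of inputs, so it also applies to an independent random input. By Proposition~\ref{prop:pilot}, the first-step error $e_0$ is at most $\rho\ell^2$ w.p.a.1. By induction, each later error $e_j$ obeys the same bound and
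\[
e_j=O_P\bigl(\ell\,n^{-\kappa/(16s)}e_{j-1}+\ell\,n^{-1/2}\bigr).
\]
Thus $e_{j_0}=O_P(\ell n^{-1/2})$. In the last update, the second average in \eqref{eq:exp} is therefore $o_P(n^{-1/2})$, and the main block holds a fraction $1-o(1)$ of all cells.

W.p.a.1, the matrix $\Sigma=\avg W_{it}W_{it}^\top\E[\varepsilon_{it}^2\mid\cF]$ has eigenvalues in $[c,C]$, and $W$ is bounded. Lyapunov's central limit theorem applies conditionally. Chebyshev's inequality and Proposition~\ref{prop:step}(iii) give $\avg W_{it}W_{it}^\top\hat\varepsilon^2_{it}=\Sigma+o_P(1)$. This proves the first two claims. Under homoskedasticity, $n\hat V=\sigma^2(\avg W_{it}W_{it}^\top)^{-1}+o_P(1)$, and Proposition~\ref{prop:step}(ii) gives the inequality. For a fixed process, $\sqrt n\avg(W_{it}-X^*_{it})\varepsilon_{it}$ has conditional variance $o_P(1)$. The cells outside the main block contribute variance $o(1)$ to the sum in the theorem, and the expansion follows.
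\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Assumption~\ref{as:samp} holds under $P_{n,e}$ once the original $\xi_i,\zeta_t$ are included among the attributes. The new $g$ is eventually in $\mathcal C$ because $L'<L$. The fixed process has densities in $[1/L',L']$. The fixed effects stay in their cubes and move by $O(n^{-1/2})=o(\rho)$, so Assumption~\ref{as:unif}(ii) is also preserved.

Let the estimator observe the original $\xi_i,\zeta_t,\omega_{it}$ as well. Their law does not depend on $e$. Let $f_e$ be $\delta^\top X$ minus the function \eqref{eq:tangent}. Under $P_{n,e}$ the mean of $Y_{it}$ moves by $n^{-1/2}\{f_{e,it}+o(1)\}$, uniformly. So under $P_{n,0}$ the log-likelihood ratio is
\[
\frac1{\sigma^2\sqrt n}\sum_{i,t}f_{e,it}\varepsilon_{it}-\frac{\E f_e^2}{2\sigma^2}+o_P(1).
\]
The experiments are therefore locally asymptotically normal, with inner product $\E[f_ef_{e'}]/\sigma^2$. By Lemma~\ref{lem:score}, the components of $X^*$ lie in the closure of $\{f_e\}$, and $\E[X^*f_e]=J\delta$.

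If $J$ is nonsingular, the functional $e\mapsto\delta$ has representer $\sigma^2J^{-1}X^*$, whose Gram matrix is $\sigma^2J^{-1}$. The local asymptotic minimax theorem \citep[Theorem~3.11.5]{VW} bounds the risk in (i) below by that of a centred normal vector with this Gram matrix as its covariance. The expansion in Theorem~\ref{thm:main} and Le Cam's third lemma give the limit of $\hat\theta$ under $P_{n,e}$.

If $J$ is singular, choose $\delta$ with $|\delta|=2M$ and $\delta^\top X^*=0$. Then $\phi,u,v$ can make $\E f_e^2$ arbitrarily small. The Kullback--Leibler divergence between $P_{n,e}$ and $P_{n,0}$ tends to $\E f_e^2/(2\sigma^2)$, while their slopes differ by $2M/\sqrt n$. Pinsker's inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Delta,a$ be random vectors in $\R^T$ with $\E\Delta=0$, $|\Delta|\le\Delta_0\le1$ and $|a|\le a_0\le1$. Let $\varepsilon\sim N(0,I)$ be independent of them. The Kullback--Leibler divergence of the law of $\Delta+a+\varepsilon$ from that of $\Delta+\varepsilon$ is at most $C\{|\E a|^2+a_0^2(\Delta_0+a_0)^2\}$, for an absolute constant $C$.
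\end{lemma}

\begin{proof}
Let $p_1,p_0$ be the two densities and $p$ the standard normal density. Jensen's inequality gives $p_0\ge e^{-1/2}p$. The divergence is at most $\int(p_1-p_0)^2/p_0\le e^{1/2}\int(p_1-p_0)^2/p$. With an independent copy $(\Delta',a')$, the last integral equals
\[
\E\int_0^1\!\!\int_0^1\partial_u\partial_{u'}\exp\{(\Delta+ua)^\top(\Delta'+u'a')\}\,du\,du'.
\]
The integrand is $a^\top a'+O(a_0^2(\Delta_0+a_0)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Exchanging units and periods if necessary, we may assume that $\rho=T^{-1/2}$ or $\rho=N^{-1/d_\alpha}$. Write $d=d_\alpha$ and $M_n=\min(\ell,N)^{1/8}$.

\emph{Step 1: construction.} Let the fixed effects be uniform, and put
\[
g_0(\alpha,\gamma)=\sum_{l\le d_\alpha}(\alpha_l-\tfrac12)\cos(2\pi l\gamma_1)+\sum_{l\le d_\gamma}(\gamma_l-\tfrac12)\cos(2\pi l\alpha_1).
\]
Then $\int g_0\,d\gamma=0$ and $\int g_0\cos(2\pi l\gamma_1)\,d\gamma=(\alpha_l-\frac12)/2$ for $l\le d_\alpha$, and symmetrically. For large $L$, the class $\mathcal C$ therefore contains a $C^s$ neighbourhood of $g_0$.

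Partition $\Omega_\alpha$ into cubes of side $v\asymp\rho/\ell$, with $1/v$ even. Give each cube a sign, and let $w(\alpha)$ be the sign at $\alpha$. On each cube take the same smooth cutoff $\chi\in[0,1]$. It vanishes near the boundary, equals one outside a fraction $O(1/\ell)$ of the cube, and has $C^s$ norm $O((\ell/v)^s)$. Let $\psi=w\chi$. The regressor is $X_{it}=x_i\in\{-1,1\}$, with $P(x_i=w(\alpha_i)\mid\alpha_i)=3/4$. With $\beta=4M_n/\sqrt n$, compare
\[
H_0:\ \theta=0,\ g=g_0,\qquad\qquad H_1:\ \theta=-\beta/2,\ g=g_0+\beta\psi.
\]

\emph{Step 2: the assumptions.} The following holds uniformly over the signs. First, $\|\beta\psi\|_{C^s}\le CM_n\ell^{2s}n^{-\kappa}\to0$, so Assumption~\ref{as:unif} holds. Next, $\Var(x\mid\alpha)=3/4$ and $\E[D_\alpha g\mid\alpha]=o(1)$, so $J\to3/4$.

Finally, the row means of $\Gamma+\delta\cdot X$ are $\delta x_i+o_P(1)$ in mean square, and each value of $x_i$ has probability at least $1/4$. The row means of a matrix in $\cM_{N'T'}$ are $f(\alpha'_i)$, with $f$ uniformly Lipschitz. If $f$ has no zero, it has the wrong sign on a fixed fraction of the rows. If it has a zero, then $|f|\le|\delta|/2$ on a fraction at least $c|\delta|^d$ of the rows. In both cases the squared distance is at least $c|\delta|^{d+2}-o_P(1)$, uniformly over $|\delta|\ge\epsilon$. So Assumption~\ref{as:id} holds.

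\emph{Step 3: the divergence.} Reveal the $\gamma_t$. Relative to $H_0$, hypothesis $H_1$ adds $\beta\{\psi(\alpha_i)-x_i/2\}$ to every entry of row $i$. The Euclidean norm of this shift is at most $a_0=6M_n/\sqrt N$.

Suppose that $\rho=T^{-1/2}$. Pair adjacent cubes along the first coordinate, and give the two cubes of each pair opposite signs. Reveal the pair that contains each $\alpha_i$. Given what is revealed and the $x_i$, the rows are independent and $\E\psi(\alpha_i)=x_i/2+O(1/\ell)$. The vector $(g_0(\alpha_i,\gamma_t))_t$ is within $Cv\sqrt T\le C/\ell$ of its conditional mean. By Lemma~\ref{lem:gauss}, the total divergence is at most $CNa_0^2(1/\ell+a_0)^2\to0$.

Suppose that $\rho=N^{-1/d}$. Draw the signs independently and uniformly under both hypotheses, as in the mixture bounds of \citet{RTLV}, and reveal the $\alpha_i$. The law of $\{\alpha_i,x_i\}$ is the same under both. Given these variables, the outcomes in different cubes are independent. A unit that is alone in its cube has $\E[w(\alpha_i)\mid\{\alpha_j,x_j\}]=x_i/2$. If also $\chi(\alpha_i)=1$, it contributes $O(a_0^4)$ by Lemma~\ref{lem:gauss} with $\Delta=0$. The other units contribute at most $a_0^2/2$ each, by convexity of the divergence. Their expected number is $O(N/\ell+N^2v^d)=O(N/\ell)$. The total divergence is $O(M_n^4/N+M_n^2/\ell)\to0$.

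In both cases the total variation distance tends to zero, while the slopes differ by $2M_n/\sqrt n$. So under one of the two hypotheses, and for some choice of signs, $P(\sqrt n|\check\theta-\theta|\ge M_n)\ge1/2-o(1)$.
\end{proof}

\end{document}
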